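\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{remarks}{Remark}
\newcommand{\VV}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Stability and self-oscillation of a conductor heated at constant voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conductor with resistivity $f(u)$ at temperature $u$, held at a fixed voltage between two cooled electrodes and otherwise insulated, has at most one steady state. The linearization about it is nonlocal and in general not self-adjoint. We show that for nondecreasing $f$ both stability and instability occur, whatever the shape of the conductor. If $f'F<2f^2$, where $F(u)=\int_0^u f$, the steady state is linearly stable at every voltage and in every dimension. If instead $f$ is nearly constant and then rises by a fixed factor, however close to one, then in any given conductor of dimension at most three the steady state is unstable at some voltage, provided that the rise is sharp enough. Stability is lost through a pair of imaginary eigenvalues. For analytic $f$, and under a standard elliptic regularity hypothesis, time-periodic solutions bifurcate. For a rod, where the model is Lacey's equation of ohmic heating, we give an explicit instability criterion for nondecreasing $f$, and show that non-monotone $f$ can produce arbitrarily many unstable eigenvalues.
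\end{abstract}

\noindent\textbf{Keywords:} Ohmic heating, thermistor problem, nonlocal eigenvalue problems, Hopf bifurcation

\section*{Introduction}

We study the stability of the steady state of the ohmic heating (or thermistor) problem
\begin{equation}\label{eq:model}
\begin{gathered}
u_t=\Delta u+\frac{|\nabla\varphi|^2}{f(u)},\qquad \nabla\cdot\Big(\frac{\nabla\varphi}{f(u)}\Big)=0\qquad\text{in }\Omega,\\
u=0,\quad \varphi=\pm V\quad\text{on }\Gamma_\pm,\qquad \partial_nu=\partial_n\varphi=0\quad\text{on the rest of }\partial\Omega .
\end{gathered}
\end{equation}
Here $u$ is the temperature, $\varphi$ is the electric potential, $f>0$ is the resistivity and $\Gamma_\pm$ are the electrodes. For the rod $\Omega=(-1,1)$ the potential can be eliminated, leaving Lacey's equation \cite{L1,L2}
\begin{equation}\label{eq:lacey}
u_t=u_{xx}+\frac{4V^2f(u)}{\big(\int_{-1}^1f(u)\,dx\big)^2},\qquad u(\pm1,t)=0 .
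\end{equation}

The linearization of \eqref{eq:lacey} is a rank one perturbation of a Sturm--Liouville operator. Anastasio, Barreiro and Bronski \cite{ABB} developed a method for counting the unstable eigenvalues of such operators, and named ohmic heating as a problem to which it ought to apply. For the Rubinstein--Sternberg model they showed that the spectrum is real, and that the nonlocal term removes at most one unstable eigenvalue and adds none. We will see that ohmic heating behaves very differently.

The steady problem is well understood. It has at most one solution, which is a function of a single harmonic function \cite{D,C89,HRS}. For the evolution problem see \cite{AC}. On stability the following is known.
\begin{itemize}
\item For decreasing $f$, Eqn.~\eqref{eq:lacey} has a comparison principle, and Lacey \cite{L1,L2} proved that the steady state attracts all solutions whenever it exists. See also Freitas and Grinfeld \cite{FG}.
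\item For $f(u)=e^u$ the system is a gradient flow.
\item Cimatti proved stability by means of Lyapunov functionals, for a class of conductivities in \cite{C99} and in a global form in \cite{C04}. We have not been able to compare the hypotheses of these two papers with ours, and they may contain special cases of our Theorem~\ref{thm:stable}.
\end{itemize}
Metals and current-limiting thermistors \cite{FFH} have \emph{increasing} resistivity. In that case there is no comparison principle, and in general no gradient structure. Oscillations have been found in related nonlocal models, such as the laterally cooled ballast resistor \cite{El}, a thermostat model \cite{GM} and a heterogeneous population model \cite{LX}. We know of no earlier example in which the steady state of \eqref{eq:model} or \eqref{eq:lacey} is unstable. Two questions therefore arise:
\begin{itemize}
\item which materials are stable at all voltages and in all shapes, and
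\item can a constant voltage drive oscillations, with no external circuit?
\end{itemize}

In \S\ref{sec:basic} we bring the linearized problem to a triangular form. This shows that zero is never an eigenvalue, so that, in the language of \cite{ABB}, the Hopf curve is the only possible stability boundary. In \S\ref{sec:metals} we write the quadratic form of the problem as a sum of squares. It follows that every nondecreasing law with $f'F<2f^2$, where $F(u)=\int_0^uf$, is linearly stable in every conductor at every voltage. This includes all nondecreasing log-concave laws.

Our main result, in \S\ref{sec:switch}, goes in the other direction. In \emph{every} conductor of dimension at most three, a resistivity that switches up sharply enough from a nearly constant value makes the steady state unstable. The proof rests on the positivity of a trace. For analytic $f$, and under a regularity hypothesis on the conductor that holds for the rod, we obtain time-periodic solutions. For example, $f(u)=1+u^n$ is always stable if $1\le n\le 6$, and is unstable at some voltage if $n$ is large enough, depending on the conductor.

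In \S\ref{sec:rod} we return to the rod. We give an explicit instability criterion for nondecreasing $f$, and show that for general $f$ there is no bound on the number of unstable eigenvalues.

\section{Basic Calculations}\label{sec:basic}

Throughout, $f$ is positive and $C^1$, $F(u)=\int_0^uf$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

\begin{df}
A conductor is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$ with two disjoint closed sets $\Gamma_\pm\subset\partial\Omega$ of positive surface measure, such that the harmonic function $\psi$ with $\psi=\pm1$ on $\Gamma_\pm$, and zero flux elsewhere, is continuous on $\overline\Omega$.
\end{df}

By De Giorgi--Nash theory, continuity is automatic when the electrodes have Lipschitz edges. Let $\VV$ be the space of $H^1$ functions that vanish on $\Gamma_+\cup\Gamma_-$, with inner product $\langle w,w'\rangle=\int\nabla w\cdot\nabla w'$.

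We first recall the steady state. Put $\sigma=1/f(u)$. A bounded steady solution satisfies $\nabla\cdot\sigma\nabla(F(u)+\varphi^2/2)=0$, and hence
\begin{equation}\label{eq:steady}
F(u)=\tfrac12(V^2-\varphi^2).
\end{equation}
Thus $\sigma$ is an even function of $\varphi$. The function $\int_0^\varphi\sigma$ is harmonic, so it equals $I\psi$ with $I=\int_0^V\sigma\,d\varphi$. These formulae define a unique steady state whenever $V^2<2F(\infty)$. Its maximum temperature $M$ is given by $F(M)=V^2/2$, and is attained on the surface $\psi=0$. With $\kappa=f'(u)/f(u)^2$ we have
\begin{equation}\label{eq:grads}
\sigma\nabla\varphi=I\nabla\psi,\qquad \nabla\sigma=\kappa\varphi\sigma\nabla\varphi,\qquad \sigma\nabla f=-\kappa\varphi\nabla\varphi .
\end{equation}
The field $\nabla\psi$ may be unbounded at edges and corners. The following lemma takes care of this.

\begin{lem}\label{lem:hardy}
For $w\in\VV$ and $b\in\mathbb R$ we have $\|w\nabla\psi\|\le2\|(\psi-b)\nabla w\|$. For each $\delta>0$ there is a $C_\delta$ with $\|w\nabla\psi\|^2\le\delta\|\nabla w\|^2+C_\delta\|w\|^2$. Multiplication by a Lipschitz function of $\psi$ is bounded on $\VV$, and
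\begin{equation}\label{eq:divfree}
\int\sigma\nabla\varphi\cdot\nabla(ww')=0\qquad(w,w'\in\VV).
\end{equation}
\end{lem}

\begin{proof}
For bounded $w$, test $\Delta\psi=0$ with $(\psi-b)w^2$ and use the Cauchy--Schwarz inequality. Truncation gives the first claim for all $w$. For the second, apply the first to $\zeta_jw$, where $\sum\zeta_j^2=1$ and $\psi$ has small oscillation on the support of each $\zeta_j$. The multiplier property follows from the first claim. So does \eqref{eq:divfree}, by approximation with bounded functions.
\end{proof}

A temperature perturbation $v\in\VV$ produces a potential perturbation $\chi\in\VV$, determined by
\begin{equation}\label{eq:chi}
\int\mathbf J\cdot\nabla w=0\quad(w\in\VV),\qquad \mathbf J=\sigma\nabla\chi-\kappa v\nabla\varphi .
\end{equation}
The eigenvalue problem is $\lambda\int vw=-B(v,w)$ for all $w\in\VV$, where
\[
B(v,w)=\int\nabla v\cdot\nabla w-\big(\mathbf J\cdot\nabla\varphi+\sigma\nabla\varphi\cdot\nabla\chi\big)w .
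\]
The form $B$ is real, and we extend it bilinearly to complex functions.

\begin{lem}\label{lem:discrete}
The spectrum is discrete. For $V$ in a compact set of admissible voltages, the eigenvalues with $\re\lambda\ge0$ lie in a fixed disc. Eigenvalues depend continuously on $V$.
\end{lem}

\begin{proof}
By \eqref{eq:chi}, $\|\nabla\chi\|\le C\|v\nabla\psi\|$. Lemma~\ref{lem:hardy} then shows that $B$ is bounded on $\VV$, and that
\[
\re B(v,\bar v)\ge\tfrac12\|\nabla v\|^2-C\|v\|^2 .
\]
The coefficients of $B$, apart from factors $\nabla\psi$, are functions of $\psi$ that vary continuously with $V$ in the uniform norm. Hence $B$ is norm continuous in $V$, and the constants are locally uniform. The claims are now standard facts about sectorial forms \cite{Ka}.
\end{proof}

The key step is to linearize the function $F(u)+\varphi^2/2$, in place of $u$. Put
\[
\Psi=\sigma\chi,\qquad \eta=v+\varphi\Psi,\qquad \vartheta=f\eta=fv+\varphi\chi .
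\]

\begin{lem}\label{lem:tri}
In these variables
\begin{equation}\label{eq:tri}
B(v,w)=\int\sigma\nabla\vartheta\cdot\nabla w,\qquad \mathbf J=\nabla\Psi-\kappa\eta\nabla\varphi,\qquad v=\sigma\vartheta-\varphi\Psi .
\end{equation}
The map $v\mapsto\vartheta$ is a bijection of $\VV$. Zero is not an eigenvalue, for any $f$, any voltage and any conductor.
\end{lem}

\begin{proof}
By \eqref{eq:grads}, $\sigma\nabla\chi=\nabla\Psi-\kappa\varphi\Psi\nabla\varphi$, which gives the formula for $\mathbf J$. Using \eqref{eq:chi} with test function $\varphi w$, and \eqref{eq:divfree} with the pair $w,\chi$, we obtain
\[
B(v,w)=\int(\nabla v+\varphi\mathbf J+\Psi\nabla\varphi)\cdot\nabla w .
\]
The vector in parentheses equals $\nabla\eta-\kappa\varphi\eta\nabla\varphi=\sigma\nabla\vartheta$. Given $\vartheta$, the condition that $\nabla\Psi-\kappa\sigma\vartheta\nabla\varphi$ be orthogonal to gradients determines $\Psi\in\VV$, and then $v$. This inverts the map $v\mapsto\vartheta$. If $B(v,\cdot)=0$ then $\vartheta=0$, and so $v=0$.
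\end{proof}

\section{Example: metals and other slowly varying materials}\label{sec:metals}

Fix a constant $C>0$ and put
\[
W=V^2+2C,\qquad y=W-\varphi^2=2(F(u)+C),\qquad a=\tfrac12\kappa y=\frac{f'(u)(F(u)+C)}{f(u)^2}.
\]

\begin{lem}\label{lem:sos}
For real $v\in\VV$ let $Z=\varphi\eta-W\Psi$ and $\xi=\sqrt f\,\eta$. Then
\begin{equation}\label{eq:sos}
W\,B(v,v)=\int\big|\nabla Z+(a-1)\eta\nabla\varphi\big|^2+\sigma y|\nabla\xi|^2+a(2-a)\frac Wy\,\eta^2|\nabla\varphi|^2 .
\end{equation}
\end{lem}

\begin{proof}
Write $\mathbf p=\nabla\varphi$ and $\mathbf A=\sigma\nabla\vartheta=\nabla\eta-\kappa\varphi\eta\,\mathbf p$. Eliminating $\Psi$ from \eqref{eq:tri} gives
\[
Wv=y\eta+\varphi Z,\qquad W\mathbf J=\varphi\mathbf A+(1-2a)\eta\,\mathbf p-\nabla Z .
\]
Since $\int\mathbf J\cdot\nabla Z=0$,
\begin{align*}
W\,B(v,v)&=\int\mathbf A\cdot\nabla(y\eta+\varphi Z)-W\mathbf J\cdot\nabla Z\\
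&=\int\mathbf A\cdot\nabla(y\eta)+Z\,\mathbf A\cdot\mathbf p+|\nabla Z|^2+(2a-1)\eta\,\mathbf p\cdot\nabla Z .
\end{align*}
By \eqref{eq:divfree} with the pair $Z,\vartheta$, we have $\int Z\,\mathbf A\cdot\mathbf p=-\int\eta\,\mathbf p\cdot\nabla Z$. Completing the square,
\begin{equation}\label{eq:half}
W\,B(v,v)=\int|\nabla Z+(a-1)\eta\,\mathbf p|^2-(a-1)^2\eta^2|\mathbf p|^2+\mathbf A\cdot\nabla(y\eta).
\end{equation}
For the last term we make a ground state substitution. By \eqref{eq:grads},
\[
\nabla\vartheta=\sqrt f\,\Big(\nabla\xi-\frac{a\varphi}{y}\xi\,\mathbf p\Big),\qquad
\nabla(y\eta)=\frac1{\sqrt f}\big(y\nabla\xi+(a-2)\varphi\xi\,\mathbf p\big).
\]
Since $\sigma\xi^2=\eta^2$, this gives
\[
\mathbf A\cdot\nabla(y\eta)=\sigma y|\nabla\xi|^2-\varphi\sigma\mathbf p\cdot\nabla(\xi^2)+a(2-a)\frac{\varphi^2}{y}\eta^2|\mathbf p|^2 .
\]
By \eqref{eq:divfree} with the pair $\varphi\xi,\xi$, the middle term integrates to $\int\eta^2|\mathbf p|^2$. Substitute into \eqref{eq:half}, and use $1-(a-1)^2=a(2-a)$ and $\varphi^2+y=W$.
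\end{proof}

The sign of every term in \eqref{eq:sos} is independent of the shape of the conductor.

\begin{thm}\label{thm:stable}
Suppose that $f'\ge0$ and $f'F<2f^2$ on $[0,M]$. Then in every conductor, in every dimension, the steady state with maximum temperature $M$ satisfies
\[
\re B(v,\bar v)\ge\beta\|\nabla v\|^2\qquad(v\in\VV)
\]
for some $\beta>0$. In particular, all eigenvalues have negative real part, and the $L^2$ norm of every solution of the linearized equation decreases exponentially.
\end{thm}

\begin{proof}
It suffices to treat real $v$. Choose $C>0$ so small that $0\le a\le2$ everywhere. All three terms of \eqref{eq:sos} are then nonnegative, and $y\ge2C$. The second term controls $\|\nabla\xi\|$. By Lemma~\ref{lem:hardy} it also controls $\|\eta\nabla\varphi\|$ and $\|\nabla(y\eta)\|$. The first term then controls $\|\nabla Z\|$. Finally, $Wv=y\eta+\varphi Z$.
\end{proof}

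\begin{corr}\label{cor:laws}
The steady state is linearly stable in every conductor and at every voltage if $f$ is nondecreasing and log-concave, or if $f(u)=1+u^n$ with $1\le n<7$.
\end{corr}

\begin{proof}
In the first case, where $f'(u)>0$ we have $f(s)\le f(u)\exp\big((s-u)f'(u)/f(u)\big)$. Integrating in $s$ gives $f'F\le f^2$. In the second case, with $z=u^n$,
\[
\frac{f'F}{f^2}=\frac{nz\,(1+z/(n+1))}{(1+z)^2}\le\frac{n+1}4 .\qedhere
\]
\end{proof}

\begin{remarks}
Suppose that the heat capacity and the thermal conductivity $k$ depend on the absolute temperature $T$. The substitution $u=\int_{T_0}^Tk$ gives \eqref{eq:model} with a positive factor in front of $u_t$. This factor does not enter $B$, so linear stability still follows from Theorem~\ref{thm:stable}. For a metal with resistivity $\rho(T)$ that obeys the Wiedemann--Franz law $k\rho=LT$, one finds
\[
\frac{f'F}{f^2}=\frac12\,\frac{T\rho'}{\rho}\Big(1-\frac{T_0^2}{T^2}\Big).
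\]
Such a metal is therefore linearly stable, in any shape and at any voltage, if $0\le T\rho'/\rho\le4$.
\end{remarks}

\section{Example: switching materials}\label{sec:switch}

We now let $f$ rise sharply just below the maximum temperature. A thin resistive layer then forms along the surface $\psi=0$. Roughly speaking, a thickening of the layer heats it at once, while the resulting drop in current cools it only after a diffusive delay.

Let $G_\sigma:L^2\to\VV$ be the solution operator of $-\nabla\cdot\sigma\nabla$, and let $G$ be that of $-\Delta$. For a vector field $\mathbf X\in L^2$, define $\Pi\mathbf X\in\VV$ by $\langle\Pi\mathbf X,w\rangle=\int\mathbf X\cdot\nabla w$. Put
\[
P(\varphi)=\int_0^\varphi\kappa\sigma\,d\varphi .
\]
Then $\kappa\eta\nabla\varphi=\vartheta\nabla P$, so Lemma~\ref{lem:tri} gives $\Psi=P\vartheta-\Pi(P\nabla\vartheta)$. Hence $\lambda$ is an eigenvalue if and only if $-1/\lambda$ is an eigenvalue of the compact operator
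\begin{equation}\label{eq:T}
T\vartheta=G_\sigma\Big[\sigma\vartheta-\varphi\big(P\vartheta-\Pi(P\nabla\vartheta)\big)\Big]
\end{equation}
on $\VV$. No derivative of $P$ appears in \eqref{eq:T}. For a sharp switch, $P$ is close to a large multiple of $S=\frac12\sgn\psi$. This leads us to the compact operator
\[
K\vartheta=G\Big[\psi\big(S\vartheta-\Pi(S\nabla\vartheta)\big)\Big],
\]
which depends only on the conductor.

\begin{lem}\label{lem:K}
If $d\le3$ then $K$ has an eigenvalue with positive real part.
\end{lem}

\begin{proof}
Let $\Omega_\pm=\{\pm\psi>0\}$. The set $\{\psi=0\}$ has measure zero, because $\psi$ is harmonic and not constant. Let $\VV_\pm$ consist of the elements of $\VV$ that vanish on $\Omega_\mp$, and write
\[
\VV=\VV_+\oplus\VV_-\oplus\HH .
\]
On $\VV_\pm$ we have $S\vartheta=\pm\vartheta/2=\Pi(S\nabla\vartheta)$, so $K=0$ there. The nonzero eigenvalues of $K$ are therefore those of its compression $K_\HH$ to $\HH$.

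Define nonnegative self-adjoint operators on $\HH$ by
\[
\langle Eh,h'\rangle=\int_{\Omega_+}\nabla h\cdot\nabla h',\qquad \langle m_\pm h,h'\rangle=\int_{\Omega_\pm}|\psi|\,hh' .
\]
Note that $0\le E\le1$. (Up to normalization, $E-\frac12$ is the Neumann--Poincar\'e operator of the interface in its symmetric form; see \cite{KPS}.) For $h\in\HH$ the function $\Pi(S\nabla h)$ is orthogonal to $\VV_\pm$, and so it equals $(E-\frac12)h$. Thus $Sh-\Pi(S\nabla h)$ equals $(1-E)h$ on $\Omega_+$ and $-Eh$ on $\Omega_-$. It follows that
\[
K_\HH=m_+(1-E)+m_-E .
\]
We show in the Appendix that $m_\pm$ are of trace class when $d\le3$. Hence $\tr K_\HH$ equals the trace of the nonnegative operator
\[
(1-E)^{1/2}m_+(1-E)^{1/2}+E^{1/2}m_-E^{1/2}.
\]
To see that this operator is not zero, take $h_0=1-|\psi|$. Since $\int\nabla\psi\cdot\nabla w=0$ for all $w\in\VV$, we have $h_0\in\HH$ and $Eh_0=h_0/2$. Therefore
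\[
\tr K_\HH\ge\frac{\int|\psi|\,h_0^2}{2\int|\nabla\psi|^2}>0 .
\]
By Lidskii's theorem \cite{Si}, the trace is the sum of the eigenvalues. So at least one of them has positive real part.
\end{proof}

\begin{thm}\label{thm:unstable}
Fix a conductor of dimension $d\le3$ and numbers $1<\Lambda_1\le\Lambda_2$. There is an $\varepsilon>0$ with the following property. Suppose that $f$ is nondecreasing on $[0,M]$ and that
\begin{equation}\label{eq:switch}
f\big((1-\varepsilon)M\big)\le(1+\varepsilon)f(0),\qquad \Lambda_1\le\frac{f(M)}{f(0)}\le\Lambda_2 .
\end{equation}
Then the steady state with maximum temperature $M$ has an eigenvalue with positive real part. At some smaller voltage the steady state has a pair of eigenvalues $\pm i\omega$ with $\omega>0$.
\end{thm}

\begin{proof}
Dividing $u$ by $M$, $f$ by $f(0)$ and $\varphi$ by $\sqrt{Mf(0)}$ does not change the spectrum. So we may take $M=f(0)=1$. If the first claim fails, there are laws $f_n$ that satisfy \eqref{eq:switch} with $\varepsilon=1/n$ and have no eigenvalue in the open right half-plane.

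We compute the limits of the coefficients of \eqref{eq:T}. First, $V_n^2=2F_n(1)\to2$. As a function of $\varphi\in[0,V_n]$, $\sigma_n$ is nondecreasing, and it lies between $1/\Lambda_2$ and $1$. By \eqref{eq:steady} we have $1-u\ge\varphi^2/(2\Lambda_2)$, so $\sigma_n(t)\to1$ for each fixed $t>0$. It follows that $\varphi_n\to\sqrt2\,\psi$ uniformly, and that $\sigma_n\to1$ almost everywhere in $\Omega$.

By \eqref{eq:grads}, $P_n$ is odd and $P_n(t)=\int_0^t d\sigma_n(s)/s$ for $t>0$. Put $Q_n=2P_n(V_n)$. For each fixed $t\in(0,\sqrt2)$,
\[
\liminf_{n\to\infty}\frac{Q_n}2\ge\liminf_{n\to\infty}\frac{\sigma_n(t)-\sigma_n(0)}{t}\ge\frac{1-1/\Lambda_1}{t},\qquad 0\le P_n(V_n)-P_n(t)\le\frac1t .
\]
Hence $Q_n\to\infty$, and $S_n=P_n(\varphi_n)/Q_n$ converges to $S$ boundedly and almost everywhere.

The embedding $\VV\to L^2$ and the operator $\nabla G:L^2\to L^2$ are compact. A strongly convergent sequence of multiplication operators, composed on the right with a compact operator, converges in norm. We use this three times.
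\begin{itemize}
\item $G_{\sigma_n}\to G$ in norm from $L^2$ to $\VV$, because $\|\nabla(G_{\sigma_n}-G)s\|\le\Lambda_2\|(\sigma_n-1)\nabla Gs\|$.
\item The maps $\vartheta\mapsto S_n\vartheta$ converge in norm from $\VV$ to $L^2$.
\item So do the maps $\vartheta\mapsto\Pi(S_n\nabla\vartheta)$, because $\int s\,\Pi(S_n\nabla\vartheta)=\int S_n\nabla Gs\cdot\nabla\vartheta$.
\end{itemize}
Therefore $T_n/Q_n\to-\sqrt2\,K$ in operator norm on $\VV$. A nonzero eigenvalue of a compact operator persists under small perturbations. By Lemma~\ref{lem:K}, for large $n$ the operator $T_n$ has an eigenvalue $\tau_n$ with $\re\tau_n<0$. Then $\lambda=-1/\tau_n$ has positive real part, which is a contradiction.

For the second claim, note that small voltages are stable by Theorem~\ref{thm:stable}, since $F(0)=0$. By Lemma~\ref{lem:discrete}, an eigenvalue lies on the imaginary axis at some intermediate voltage. By Lemma~\ref{lem:tri} it is not zero.
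\end{proof}

\begin{remarks}\label{rem:examples}
Condition \eqref{eq:switch} holds with $M=1$ for $f(u)=1+u^n$ when $n$ is large. It also holds for
\[
f(u)=1+b\Big(1+\tanh\frac{u-1}{\delta}\Big),
\]
for any $b>0$, when $\delta$ is small. Thus there are unstable materials whose resistivity is uniformly as close to a constant as we please.
\end{remarks}

To pass to the nonlinear equation we use the following hypothesis on the conductor. The subscript $\Gamma$ indicates vanishing on the electrodes.
\begin{itemize}
\item[(R)] For some $p>\max(d,2)$, the operator $-\Delta$ is an isomorphism from $W^{1,p}_\Gamma$ onto the dual of $W^{1,p'}_\Gamma$.
\end{itemize}
This holds for the rod, for planar conductors whose electrodes are arcs \cite{Gr}, and for smooth domains whose electrodes are boundary components. It is the customary assumption for the three-dimensional thermistor problem \cite{MMR}. We check in the Appendix that under (R), and near the steady state, \eqref{eq:model} is a semilinear parabolic equation in the sense of Henry \cite{He}. Its phase space is embedded in $L^\infty$, and its linearization has the spectrum studied above.

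\begin{thm}\label{thm:nonlinear}
Assume {\rm(R)}.
\begin{enumerate}
\item If $f$ is smooth, the steady state is locally exponentially stable under the hypotheses of Theorem~\ref{thm:stable}. It is nonlinearly unstable whenever there is an eigenvalue with positive real part.
\item Suppose that $f$ is real analytic, that the steady state at voltage $V_0$ has an eigenvalue with positive real part, and that $f$ is nondecreasing up to its maximum temperature. Then there are $V_H\in(0,V_0)$ and voltages $V_j\to V_H$ at which \eqref{eq:model} has nonconstant time-periodic solutions. These converge uniformly to the steady state at $V_H$.
\end{enumerate}
\end{thm}

\begin{proof}
The first part is the principle of linearized stability \cite[\S5.1]{He}.

For the second part, let $\mathcal Z$ be the set of $V\in(0,V_0]$ for which two eigenvalues, possibly equal, have sum zero. It contains every voltage at which there is an imaginary eigenvalue. By Lemma~\ref{lem:discrete}, such pairs lie locally in a fixed disc, which we may choose to have no eigenvalue on its boundary. Thus $\mathcal Z$ is locally the zero set of $\prod_{i,j}(\lambda_i+\lambda_j)$, where the product is over the eigenvalues in the disc. This function is analytic in $V$. By Theorem~\ref{thm:stable}, $\mathcal Z$ contains no small $V$. Hence $\mathcal Z$ is finite.

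The number of eigenvalues in the open right half-plane is zero for small $V$, is positive near $V_0$, and is locally constant off $\mathcal Z$. So it takes different values on the two sides of some $V_H\in\mathcal Z\cap(0,V_0)$. By Lemma~\ref{lem:tri}, zero is not an eigenvalue at $V_H$.

We now reduce to a center manifold \cite[Ch.~6]{He} and apply the Hopf theorem for multiple eigenvalues \cite{CMY}, in the following form. Consider a nondegenerate equilibrium of a $C^2$ one-parameter family of vector fields. If it has imaginary eigenvalues at an isolated parameter value, and the number of eigenvalues in the right half-plane changes across that value, then nonconstant periodic orbits accumulate at the equilibrium there.
\end{proof}

Part 2 applies to both families in Remark~\ref{rem:examples} (with integer $n$), in every conductor of dimension at most three that satisfies (R).

\section{Example: Lacey's model of a rod}\label{sec:rod}

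Theorem~\ref{thm:unstable} requires $f$ to be nearly constant below the switch. For the rod we can use the rank one structure to remove this restriction.

The steady state $U$ of \eqref{eq:lacey} is even and satisfies $U''+I^2f(U)=0$. Put $g=-U'$, $g_1=g(1)$ and $q=I^2f'(U)$. On $(0,1]$ we have $g>0$ and $g'>0$, and
\begin{equation}\label{eq:dictionary}
g''+qg=0,\qquad \frac{g'(x)}{g'(0)}=\frac{f(U)}{f(M)},\qquad \frac{g(x)^2}{g_1^2}=1-\frac{F(U)}{F(M)} .
\end{equation}
Write $(\cdot,\cdot)$ for the inner product of $L^2(0,1)$ and put ${\bf H}=\partial_x^2+q$. For even perturbations the eigenvalue problem is
\begin{equation}\label{eq:rank1}
{\bf H}v-2\nu g'=\lambda v,\qquad \nu g_1=(q,v),\qquad v'(0)=v(1)=0 .
\end{equation}
Because $g>0$, the first odd Dirichlet eigenvalue of ${\bf H}$ on $(-1,1)$ is negative. So ${\bf H}$ has at most one positive eigenvalue.

\begin{thm}\label{thm:rod}
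Suppose that $f$ is nondecreasing on $[0,M]$, and that for some $s\in[0,M)$
\[
1-\frac{f(s)}{f(M)}\ \ge\ 500\,\sqrt{1-\frac{F(s)}{F(M)}} .
\]
Then the steady state of \eqref{eq:lacey} with maximum temperature $M$ has at least two positive real eigenvalues.
\end{thm}

\begin{proof}
Problem \eqref{eq:rank1} is unchanged if $g$ is multiplied by a constant, so we take $g'(0)=1$. Then $q\ge0$, $0<g'\le1$ and $g_1\le1$.

\emph{The eigenvalue condition.} For $k\ge0$ let $y$ solve ${\bf H}y=k^2y$ with $y(1)=0$ and $y'(1)<0$. The Wronskian $w=g'y-gy'$ satisfies $w(1)>0$ and $w'=-k^2gy$. Moving left from $x=1$, we find that $w>0$, that $y/g$ increases, and that $y(0)=w(0)>0$. Thus $y>0$ on $[0,1)$. We normalize $y(0)=1$ and put $m=m(k)=y'(0)$. Since $w(1)\le w(0)$, we have $|y'(1)|\le1/g_1$.

Let $z$ solve $({\bf H}-k^2)z=2g'$ with $z(0)=z(1)=0$. Then $yz'-y'z=-2\int_x^1g'y$, so $z\le0$ and $z'(0)=-2(g',y)$. Substituting $v=\nu z+by$ into \eqref{eq:rank1}, we see that $k^2$ is an eigenvalue if the Aronszajn--Krein function
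\[
D(k)=m\big(g_1-(q,z)\big)-2(q,y)(g',y)
\]
vanishes.

At $k=0$ we have $z=(x-1)g$ and $w\equiv1$. Hence $(q,z)=g_1-1$, $(q,y)=m+1/g_1$ and $2(g',y)=1$, which give $D(0)=-1/g_1<0$. For $k^2>\max q$ the function $y$ is convex, so $m<0$ and again $D<0$. It remains to find a $k$ at which $D>0$.

\emph{Choice of $k$.} By \eqref{eq:dictionary} there is an $\ell$ with $1-g'(\ell)\ge500\,g(\ell)/g_1$. Decreasing $\ell$ if necessary, we arrange that
\[
g'(\ell)\ge\tfrac12,\qquad A:=\frac{1-g'(\ell)}{g(\ell)}\ge\frac{250}{g_1}.
\]
Then $\ell\le2g(\ell)\le1/A$. Also $\int_0^\ell q\ge A$, because $1-g'(\ell)=\int_0^\ell qg$.

The function $r=y'/y$ satisfies $r'=k^2-q-r^2\le k^2-r^2$. It obeys the bounds
\begin{equation}\label{eq:r}
-k-\frac1{1-x}\le r(x)\le\frac1x-k .
\end{equation}
If the lower bound failed, $r$ would blow up before $x=1$. For the upper bound, the positive function $t=g'/g-r$ satisfies $t'=t^2-2(g'/g)t-k^2$, and $t\to\infty$ as $x\to1$. So $t$ can never be at most $k$. Moreover $g'/g\le1/x$, by concavity.

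Integrating the equation for $r$ over $(0,\ell)$ and using \eqref{eq:r}, we get
\[
m(k)\ge A-2-k-k^2/A .
\]
Hence $m(k)>k$ for $k\le A/3$. Since $m<0$ for large $k$, there is a $k>A/3>83/g_1$ with $m(k)=k$.

\emph{The sign of $D$.} For this $k$ we have $r(0)=k$, so $r\le k$ everywhere. Using this bound for $x\le1/(2k)$, and \eqref{eq:r} for larger $x$, we find
\[
\int_0^1y\le\frac{4\sqrt e-1}{k}<\frac{5.6}{k},\qquad (q,y)=k^2\int_0^1y+m-y'(1)\le6.6\,k+\frac1{g_1}.
\]
Since $z\le0$, $g'\le1$ and $kg_1>83$,
\[
D(k)\ge kg_1-\frac{11.2}{k}\Big(6.6\,k+\frac1{g_1}\Big)>83-74-1>0 .
\]
Thus $D$ has a positive zero on each side of $k$.
\end{proof}

In particular, \emph{any} nondecreasing law can be made unstable at any prescribed maximum temperature $M$ by a uniformly small change. It suffices to add a rise of height $\delta$ on $[M-\delta^3,M]$, with $\delta$ small.

Finally we drop monotonicity. Although ${\bf H}$ has at most one unstable eigenvalue, its rank one perturbation can have any number.

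\begin{thm}\label{thm:many}
For every $n$ there are a smooth positive $f$ and a voltage $V$ for which the steady state of \eqref{eq:lacey} has at least $n$ eigenvalues with positive real part.
\end{thm}

\begin{proof}
Fix $\gamma>1+\sqrt2$. Choose smooth functions $g=g_\varepsilon$ with $g'>0$ on $[0,1]$, such that $g=x/\varepsilon$ on $[0,\varepsilon]$ and $1\le g\le\gamma+1$ on $[\varepsilon,1]$. We require that, as $\varepsilon\to0$, $g\to1$ on $(0,\frac12)$ and $g\to\gamma$ on $(\frac12,1]$. Put $U(x)=\int_x^1g$ and define $f$ by $f(U(x))=g'(x)$. This $f$ is positive and smooth, being constant near $U(0)$. The even extension of $U$ is the steady state, with $I=1$ and $V=g_1$.

In the variables $Y=v/g$ and $J=g^2(Y'-\nu)$, the differential equation in \eqref{eq:rank1} reads
\begin{equation}\label{eq:YJ}
Y'=J/g^2+\nu,\qquad J'=\lambda g^2Y .
\end{equation}
Integrating the equation for $v$ shows that the two remaining conditions, $v(1)=0$ and $\nu g_1=(q,v)$, are equivalent to
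\begin{equation}\label{eq:conds}
Y(1)=0,\qquad \lambda\int_0^1gY=J(1)/g_1 .
\end{equation}
On $[0,\varepsilon]$, with $\lambda=k^2$, the solution with $v(0)=\varepsilon b$ and $v'(0)=0$ is
\[
v=\varepsilon b\cosh kx+\frac{2\nu(\cosh kx-1)}{\varepsilon k^2}.
\]
It has $Y(\varepsilon)\to0$, $J(\varepsilon)\to-b$ and $\int_0^\varepsilon v\to0$.

Conditions \eqref{eq:conds} form a linear system for $(b,\nu)$, whose determinant is entire in $\lambda$. The coefficients of \eqref{eq:YJ} converge boundedly on $[\varepsilon,1]$. So the determinant converges, locally uniformly, to that of the problem with the step function $g$ and initial data $Y(0)=0$, $J(0)=-b$.

For the step function and $\lambda\neq0$, the limit problem is $J''=\lambda(J+\nu g^2)$ on each half of the interval. Here $J$ and $J'/g^2$ are continuous, and
\[
J'(0)=J'(1)=0,\qquad J(0)=(1-1/\gamma)\,J(\tfrac12).
\]
If $\lambda$ is not on the negative real axis, a nontrivial solution must have $\nu\ne0$, and we take $\nu=-1$. Then $J=1+A\cosh kx$ on the left half and $J=\gamma^2\big(1-A\cosh k(1-x)\big)$ on the right half, where $A\cosh(k/2)=(\gamma^2-1)/(\gamma^2+1)$. The last condition gives $A=(\gamma^2-2\gamma-1)/(\gamma^2+1)$. So the limit determinant vanishes at such $\lambda$ exactly when
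\[
\cosh\frac k2=\frac{\gamma^2-1}{\gamma^2-2\gamma-1}.
\]
The roots include $k=k_0+4\pi ij$, $j\in\mathbb Z$, where $k_0\to\infty$ as $\gamma\downarrow1+\sqrt2$. Those with $4\pi|j|<k_0$ give distinct values $\lambda=k^2$ in the open right half-plane. Choose $\gamma$ so that there are at least $n$ of them. By Hurwitz's theorem they persist for small $\varepsilon$.
\end{proof}

\section{Discussion}

The steady state of \eqref{eq:model} is unique and nondegenerate for every material, so no steady state calculation of the usual kind signals the instability found here. The triangular form of Lemma~\ref{lem:tri} gives access to both sides of the question. Paired with a suitable multiplier, it yields the sum of squares \eqref{eq:sos}. Inverted, it yields an operator whose trace has a definite sign in the limit of a sharp switch. Neither argument uses any symmetry of the conductor, and for $d\ge2$ they take the place of the low rank structure used in \cite{ABB}.

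Several questions remain open. We do not claim that the constants $2$ and $500$ are optimal, and we have no exact description of the stable materials. Theorem~\ref{thm:nonlinear} is local. We have not shown that the steady state attracts all solutions under the hypotheses of Theorem~\ref{thm:stable}, nor that the periodic solutions are stable. It would also be interesting to know whether Lacey's theorem for decreasing resistivity survives in conductors of general shape.

\section*{Appendix}

\subsection*{The operators $m_\pm$ are of trace class}

For $x\in\Omega_\pm$ let $r(x)$ be the distance from $x$ to $\Omega\setminus\Omega_\pm$. A function $h\in\HH$ is orthogonal to every element of $\VV$ supported in the ball $B(x,r(x))$, since such elements lie in $\VV_\pm$. So Moser's iteration \cite[Ch.~8]{GT} applies in this ball, up to $\partial\Omega$. For $d\le3$ we have $\|w\|_{L^6}\le C\|\nabla w\|$ on $\VV$. The step from $L^s$ to $L^{3s}$ costs a factor $r^{-2/s}$, and the reciprocals of the exponents $s=6\cdot3^j$ sum to $1/4$. Hence
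\[
|h(x)|\le Cr(x)^{-1/2}\|h\|_{L^6}\le Cr(x)^{-1/2}\|\nabla h\| .
\]
For an orthonormal basis $\{h_j\}$ of $\HH$ this gives $\sum_jh_j(x)^2\le C/r(x)$, and so
\[
\tr(m_++m_-)=\int|\psi|\sum_jh_j^2\le C\int\frac{|\psi(x)|}{r(x)}\,dx .
\]
The integrand is bounded where $r\ge r_0$, for any fixed $r_0>0$.

Now let $r=r(x)<r_0$. The ball $B(x,2r)$ contains a point of $\Omega$ at which $\psi$ vanishes or has the opposite sign. Let $L\ge 4$ be a constant depending on the Lipschitz character of $\Omega$. If $r_0$ is small then $B(x,Lr)$ misses the electrodes, because $\psi$ is uniformly continuous. Local boundedness of solutions and Poincar\'e's inequality, after flattening and reflecting the insulated boundary, give
\[
|\psi(x)|\le\operatorname*{osc}_{B(x,2r)\cap\Omega}\psi\le Cr\Big(r^{-d}\int_{B(x,Lr)\cap\Omega}|\nabla\psi|^2\Big)^{1/2}.
\]
Thus $|\psi|/r$ is bounded by a constant times the square root of the Hardy--Littlewood maximal function of $|\nabla\psi|^2\mathbf 1_\Omega$. That maximal function is in weak $L^1$, so its square root is integrable on $\Omega$.

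\subsection*{The semilinear setting under (R)}

Under (R) we have $\psi\in W^{1,p}$, and so the steady conductivity $\sigma$ is in $W^{1,p}$. Write
\[
-\nabla\cdot\sigma\nabla\chi=-\Delta(\sigma\chi)+\nabla\cdot(\chi\nabla\sigma).
\]
Since $p>d$, this is a compact perturbation of an isomorphism between the spaces in (R). It is injective, so it is itself an isomorphism. The same then holds for all conductivities that are uniformly close to $\sigma$.

It follows that near the steady state the heating term $|\nabla\varphi|^2/f(u)$ is a smooth function of $(u,V)\in L^\infty\times\mathbb R$, with values in $X=L^{p/2}$. It is analytic if $f$ is analytic. The Laplacian with our boundary conditions is sectorial on $X$, with compact resolvent. The estimate $\|e^{t\Delta}\|_{X\to L^\infty}\le Ct^{-d/p}$ shows that the fractional power space $X^\alpha$ embeds in $L^\infty$ for $d/p<\alpha<1$. We take $X^\alpha$ as the phase space.

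Finally, $X$ is densely embedded in the dual of $\VV$, and the linearization on $X$ is a restriction of the operator defined by $B$. Both operators have compact resolvents, which agree on $X$. They therefore have the same Riesz projections, and so the same eigenvalues with the same multiplicities. By Lemma~\ref{lem:tri} and the implicit function theorem, the steady state depends smoothly on $V$, and analytically if $f$ is analytic.

\end{document}
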